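# An Exact Isometry for Real Phase Retrieval in Linearly Many Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Li and Li gave the manifold of rank-1 matrices a weighted metric in which $O(n)$ truncated Gaussian measurements are nearly isometric. We ask whether $O(n)$ numbers can give an exact isometry. For real signals, a linear map needs $n(n+1)/2$ coordinates. We show that a smooth nonlinear map needs at most $18n$. More precisely, the amplitudes of any Parseval frame of $m$ vectors can be smoothed and extended by fewer than $2m+12n$ uniformly small coordinates so that the result is exactly isometric, with arbitrarily small loss of global stability. The construction also embeds the round projective space $\mathbb{RP}^d$ smoothly and isometrically in $\mathbb R^{13d+8}$. The Veronese embedding uses $d(d+3)/2$ dimensions, and the linear order is optimal. For complex signals, no truncation rule is exact with fewer than $n(n+1)/2$ measurements, and any smooth isometry into $\mathbb R^{O(n)}$ would give sums-of-squares formulas of linear size.

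## 1 Introduction

Phase retrieval asks for a signal $x$ of length $n$, given the intensities
$$
y_k=|\langle a_k,x\rangle|^2,\qquad k=1,\dots,m. \tag{1.1}
$$
In terms of $X=xx^*$ these equations are linear, $y=\mathcal A(X)$, and the unknown lies on the manifold $\mathcal M_1$ of positive semidefinite rank-1 matrices. Its tangent spaces $\mathbb T_Z$ carry the metrics
$$
\|W\|_c^2=\|W\|_F^2+c\,(\operatorname{tr}W)^2,\qquad c>-1. \tag{1.2}
$$
Cai, Li and Li [6] showed that Wirtinger Flow [8] and canonical Riemannian gradient descent [7] are gradient methods for $c=-\frac12$ and $c=0$. They introduced the weighted metric $\|\cdot\|_{\mathfrak o}$, which is the case $c=1$. They proved that $O(n)$ Gaussian measurements, after an adaptive truncation, are nearly isometric for it on tangent spaces near the solution. Their bound on the distortion controls the contraction factor of their weighted Riemannian gradient descent (WRGD), and it tends to zero only as $m/n$ grows.

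Approximate isometries of this kind are well studied, through stability and condition numbers in phase retrieval [3, 18, 19] and through Fisher-symmetric quantum measurements [20, 21]. Exact isometries are classical in geometry, but the known smooth ones need many more coordinates. The general smooth embedding theorems [17, 9, 10] use a number quadratic in the dimension. The Nash–Kuiper theorem [16, 14] uses linearly many, but gives maps that are only $C^1$. This suggests the following question.

> *Can a smooth map with $O(n)$ coordinates embed the rank-1 manifold exactly isometrically in the weighted metric?*

The real and complex cases differ. For complex signals, curvature imposes a local constraint that ties the question to Hurwitz's sums-of-squares problem. For real signals the weighted metric is flat, so the difficulty is global: the map must identify $x$ with $-x$. The trace-one slice is then a round projective space $\mathbb{RP}^d$, with $d=n-1$. For large $d$, the smallest published embedding dimension that we know for this space is $d(d+3)/2$, attained by the Veronese map. Moore [15] proved that at least $2d$ dimensions are needed.

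We answer the question affirmatively for real signals. Our contributions are the following.

- *Exact isometry.* For each metric (1.2), the real rank-1 manifold has a $C^\infty$ isometric embedding in $\mathbb R^{18n-4}$. The round $\mathbb{RP}^d$ has one in $\mathbb R^{13d+8}$. Both dimensions are optimal up to a constant factor.
- *Stability and convergence.* In the weighted metric, an exact isometry can be chosen arbitrarily close to the amplitude map of any Parseval frame, with almost the same lower Lipschitz constant. For the associated least-squares loss, WRGD with unit step converges locally quadratically at every real signal.
- *Limits for complex signals.* No truncation or reweighting is exact with fewer than $n(n+1)/2$ measurements. For general smooth maps we prove a reduction to Hurwitz's problem, and we do not settle that case.

The main tool is a gluing result. Combining $M$ pieces of a metric over $J$ open sets by a partition of unity normally costs on the order of $MJ$ coordinates. We reduce this to the order of $M+J$, with no error. The proof borrows Nash's device of winding a function around a small circle [16, 17], which also appears in Blanuša's embedding of hyperbolic space [4]. It packs pairs of indices along antidiagonals, as polynomial multiplication does in the non-isometric embeddings of projective spaces [13].

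Section 2 compares the available measurement maps. Section 3 describes the construction and states its guarantees. Section 4 contains the supporting lemmas, Section 5 the proofs, and Section 6 the conclusions. The statements on complex signals are proved in the Appendix.

Throughout, $n\ge2$, smooth means $C^\infty$, and $\imath$ is the imaginary unit. We write $|\cdot|$ for the Euclidean norm. A smooth map $F$ into $\mathbb R^N$ *induces* the quadratic form $|dF|^2=\sum_j(dF_j)^2$, and $df^2$ always means $(df)^2$. Supports are closed. Vectors $a_1,\dots,a_m\in\mathbb R^n$ form a *Parseval frame* if $\sum_ka_ka_k^\top=I_n$. We put $\mathcal M_1^{\mathbb R}=\{xx^\top:x\in\mathbb R^n\setminus\{0\}\}$, and identify functions on $\mathbb{RP}^{n-1}$ with even functions on the unit sphere.

## 2 Isometries of the Rank-1 Manifold

This section describes the metrics on real signals and explains where the obvious measurement maps fall short.

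### 2.1 The Weighted Metric on Real Signals

Write $Z=\beta uu^\top$ with $\beta>0$ and $|u|=1$, and put $v=\sqrt2\,\beta u$. Since $u^\top du=0$,
$$
\|dZ\|_c^2=(1+c)\,d\beta^2+2\beta^2|du|^2=R^2\,(d|v|)^2+|v|^2|du|^2,\qquad R^2=\frac{1+c}{2}. \tag{2.1}
$$
For $c=1$ the right side is $|dv|^2$. Hence $(\mathcal M_1^{\mathbb R},\mathfrak o)$ is the flat quotient $(\mathbb R^n\setminus\{0\})/\pm$, and
$$
\|Z\|_{\mathfrak o}=|v|,\qquad \operatorname{dist}_{\mathfrak o}(Z,Z')=\min\{|v-v'|,\,|v+v'|\}.
$$
The parametrization $Z=vv^\top/(\sqrt2|v|)$ is, up to scale, the normalized lifting used in bi-Lipschitz invariant theory [5].

### 2.2 Linear and Amplitude Measurements

**Proposition 2.1.** *If a linear map $\mathcal B$ into $\mathbb R^N$ satisfies $|\mathcal B(W)|=\|W\|_{\mathfrak o}$ on every tangent space of $\mathcal M_1^{\mathbb R}$, then $N\ge n(n+1)/2$.*

*Proof.* The matrices $xx^\top$ and
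$$
xx^\top-ww^\top=\tfrac12\big[(x+w)(x-w)^\top+(x-w)(x+w)^\top\big] \tag{2.2}
$$
are tangent vectors. By polarization, $\langle\mathcal B(xx^\top),\mathcal B(ww^\top)\rangle=\langle xx^\top,ww^\top\rangle_{\mathfrak o}$. Rank-1 matrices span the symmetric matrices, on which $\langle\cdot,\cdot\rangle_{\mathfrak o}$ is positive definite. So $\mathcal B$ is injective on that space. ∎

For a Parseval frame and $y=\mathcal A(Z)$, consider instead the amplitude map
$$
\Phi_0(Z)=\big(|a_k^\top v|\big)_{k\le m}=\Big(\sqrt{2\|y\|_1\,y_k}\Big)_{k\le m}.
$$
It is isometric for $\mathfrak o$ away from the hyperplanes $a_k^\top v=0$, but it is not differentiable on them. Rounding off each absolute value loses the term $(a_k^\top dv)^2$ on its hyperplane. Our task is to restore the lost terms using few smooth even functions.

### 2.3 Complex Signals

Let $\sigma(d)$ be the least number of complex bilinear forms whose squares sum to $(\sum_{i\le d}p_i^2)(\sum_{i\le d}q_i^2)$.

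**Proposition 2.2.** *Let $\mathcal M_1$ be the complex rank-1 manifold.*

*(a) Let $a_1,\dots,a_m\in\mathbb C^n$ and $0\le\delta<1$. Suppose that for every $Z\in\mathcal M_1$ there are real weights $w_k(Z)$ with*
$$
\Big|\sum_kw_k(Z)\,(a_k^*Wa_k)^2-\|W\|_{\mathfrak o}^2\Big|\le\delta\|W\|_{\mathfrak o}^2\qquad\text{for all }W\in\mathbb T_Z.
$$
*Then*
$$
m\ge\frac{n(n+1)}2\Big(\frac{1-\delta}{1+\delta\sqrt n}\Big)^2.
$$

*(b) If $n\ge3$ and a nonempty open subset of $(\mathcal M_1,\mathfrak o)$ has a smooth isometric immersion in $\mathbb R^N$, then $\sigma(n-2)\le4N$.*

Part (a) covers every truncation rule, by taking $w_k\in\{0,1/m\}$. For part (b), the known bounds include $\sigma(d)=O(d^{1.62})$ [11] and $\sigma(d)\le d^{\sqrt2+o(1)}$ [22, Theorem 35]. We know of no formula of linear size. See [12] for the role of this problem in circuit complexity.

## 3 The Exact Embedding

Section 3.1 outlines the construction, and Section 3.2 states its guarantees.

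### 3.1 Construction

Fix a Parseval frame, ordered so that $a_1,\dots,a_n$ is a basis. For $|u|=1$, put $\ell_k=a_k^\top u$. Fix $\lambda\in(0,1)$ and $\mu>0$, and let
$$
\psi(t)=\lambda\sqrt{t^2+\mu}.
$$
An odd function becomes even when it is multiplied by a reference sign $\operatorname{sgn}\ell_i$. That sign is available only where $\ell_i\ne0$. Pairing each of $m$ odd functions with each of $n$ references would take $mn$ coordinates. We let different functions change reference at different places, so that at each point the pairs in use lie on a monotone staircase.

**Construction 1.**

1. Split $d\ell_k^2=d\psi(\ell_k)^2+df_k(\ell_k)^2+d\eta_k^2$. Here $f_k$ is odd, and $\eta_k$ is a small even cutoff vanishing near $\ell_k=0$. We take $\eta_k=0$ for $k>n$.
2. Put $\tau_i=\eta_1^2+\dots+\eta_i^2$. Choose probability densities $\varphi_1,\dots,\varphi_m$ with disjoint, increasing supports, and set $\chi_{ki}^2=\int_{\tau_{i-1}}^{\tau_i}\varphi_k$.
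3. For small $\epsilon$, form the $m+n-1$ even complex functions
$$
H_l=\epsilon\sum_{k+i=l}\chi_{ki}\exp\big(\imath\operatorname{sgn}(\ell_i)f_k(\ell_k)/\epsilon\big).
$$
4. These functions induce $\sum_kdf_k(\ell_k)^2$ plus an excess. The excess is a sum of $n$ terms, each depending on two variables. Subtract it from $\sum_id\eta_i^2$ and realize the remainder by $n$ surfaces.
5. Append these coordinates to $(\psi(\ell_k))_k$, place the result on a sphere, and extend it homogeneously.

### 3.2 Isometry Guarantee

**Theorem 3.1 (Exact Isometry).** *Let $a_1,\dots,a_m$ be a Parseval frame in $\mathbb R^n$. Let $c>-1$, $\lambda\in(0,1)$ and $\mu>0$ satisfy $\lambda^2(1+m\mu)<(1+c)/2$. There is a smooth map $\Phi:\mathcal M_1^{\mathbb R}\to\mathbb R^{3m+12n-1}$, positively homogeneous of degree one, such that*
$$
|D\Phi(Z)[W]|=\|W\|_c\qquad\text{for all }Z\in\mathcal M_1^{\mathbb R},\ W\in\mathbb T_Z.
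$$
*It satisfies $|\Phi(Z)|=\|Z\|_c$, and its first $m$ coordinates are*
$$
\Phi_k(Z)=\lambda\sqrt{(a_k^\top v)^2+\mu|v|^2}. \tag{3.1}
$$
*If the intensities of the frame determine every real signal up to sign, then $\Phi$ is an embedding. In particular, $(\mathcal M_1^{\mathbb R},\|\cdot\|_c)$ embeds smoothly and isometrically in $\mathbb R^{18n-4}$.*

**Theorem 3.2 (Projective Space).** *For every $d\ge1$, the space $\mathbb{RP}^d$ with its round metric has a smooth isometric embedding in $\mathbb R^{13d+8}$.*

This is below the Veronese dimension for every $d\ge24$. The next result shows that exactness costs almost nothing in global stability.

**Theorem 3.3 (Stability).** *Let $c=1$, and suppose that $|\Phi_0(Z)-\Phi_0(Z')|\ge\alpha\operatorname{dist}_{\mathfrak o}(Z,Z')$ for all $Z,Z'$. Given $\delta>0$, if $\lambda$ is close enough to $1$, then the map of Theorem 3.1 satisfies*
$$
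|\Phi(Z)-(\Phi_0(Z),0)|\le\delta\|Z\|_{\mathfrak o}
$$
*and*
$$
(\alpha-\delta)\operatorname{dist}_{\mathfrak o}(Z,Z')\le|\Phi(Z)-\Phi(Z')|\le\operatorname{dist}_{\mathfrak o}(Z,Z')
$$
*for all $Z,Z'\in\mathcal M_1^{\mathbb R}$.*

For a whitened real Gaussian frame with $m\ge Cn$, the constant $\alpha$ is bounded below by a positive absolute constant with high probability [3, 19]. Thus $O(n)$ coordinates give exact isometry and bounded global distortion together.

Let $\mathcal H_1$ be the best rank-1 approximation, and let $\nabla^{(\mathfrak o)}$ be the Riemannian gradient on $(\mathcal M_1^{\mathbb R},\mathfrak o)$.

**Corollary 3.4 (Zero Contraction Factor).** *Suppose that $\mathcal A$ is injective on $\mathcal M_1^{\mathbb R}$. There is a smooth map $\Psi:\mathbb R^m\setminus\{0\}\to\mathbb R^{18n-4}$ for which $\Psi\circ\mathcal A$ is an isometric embedding of $(\mathcal M_1^{\mathbb R},\mathfrak o)$. Given $y=\mathcal A(X)$, define*
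$$
F(Z)=\tfrac12|\Psi(\mathcal A(Z))-\Psi(y)|^2,\qquad Z_{t+1}=\mathcal H_1\big(Z_t-\nabla^{(\mathfrak o)}F(Z_t)\big).
$$
*There are constants $C,\epsilon_0>0$, depending on $n$ but not on $X$, such that $\|Z_t-X\|_F\le\epsilon_0\|X\|_F$ implies*
$$
\|Z_{t+1}-X\|_F\le C\,\|Z_t-X\|_F^2/\|X\|_F.
$$

The hypothesis holds almost surely for $2n-1$ real or $4n-2$ complex Gaussian vectors [2]. The corollary is an existence statement. Evaluating $\Psi$ may be as hard as solving (1.1), so we do not claim a faster algorithm.

The method also treats complex signals whose phase ambiguity is a finite group, uniformly in the order of that group.

**Corollary 3.5 (Finite Phase Ambiguity).** *Every round lens space $S^{2n-1}/\mathbb Z_p$ has a smooth isometric immersion in $\mathbb R^{40n-10}$.*

## 4 Supporting Lemmas

Section 4.1 recalls two classical tools. Section 4.2 builds the partition of unity used in Construction 1.

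### 4.1 Circles and Surfaces

For $\epsilon>0$, define $\Omega_\epsilon:\mathbb R^r\to\mathbb C^r=\mathbb R^{2r}$ by
$$
\Omega_\epsilon(t)=\frac{\epsilon}{\sqrt r}\big(e^{\imath\sqrt r\,t_j/\epsilon}\big)_{j\le r}.
$$

**Lemma 4.1 (Nash's twist).** *If $f$ is a smooth map into $\mathbb R^r$ and $\chi$ is a smooth real function, then*
$$
|d(\chi\,\Omega_\epsilon(f))|^2=\chi^2|df|^2+\epsilon^2d\chi^2.
$$

*Proof.* The map $\Omega_\epsilon$ is an isometric immersion of constant norm $\epsilon$. It is therefore orthogonal to its differential, and the cross term in the product rule vanishes. ∎

The only deep result that we use is Gromov's theorem that *every closed smooth Riemannian surface has a smooth isometric immersion in $\mathbb R^5$* [9, §3.2.4]. Nash's original theorem [17], with $17$ in place of $5$, would give all our results with larger constants.

**Lemma 4.2.** *Let $h$ be a smooth field of quadratic forms on $\mathbb R^2$ that is positive definite on a closed rectangle $K$. There is a smooth map $Q:\mathbb R^2\to\mathbb R^5$ with $|dQ|^2=h$ on $K$.*

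*Proof.* The form $h$ is positive definite near $K$. A cutoff gives a Riemannian metric that equals $h$ near $K$ and is Euclidean outside a compact set. Close up a large square to a torus and apply Gromov's theorem. ∎

### 4.2 A Staircase Partition of Unity

A *standard bump* is a probability density obtained from $\exp(-1/(t(1-t)))\mathbb 1_{(0,1)}(t)$ by an affine change of variable and a normalization.

**Lemma 4.3.** *For a standard bump $\varphi$, the function*
$$
\xi(s,e)=e\Big(\int_0^1\varphi(s+te^2)\,dt\Big)^{1/2}
$$
*is smooth on $\mathbb R^2$, and $\xi(s,e)^2=\int_s^{s+e^2}\varphi$.*

*Proof.* The identity is a change of variable. For smoothness, put $G(s,b)=\int_0^1\varphi(s+tb)\,dt$. It suffices to show that $\sqrt G$ is smooth.

Inside its support, each derivative of $\varphi$ is $\varphi$ times a rational function with poles only at the endpoints. Hence $|\varphi^{(j)}|\le C_{j,\theta}\,\varphi^{1-\theta}$ for every $j$ and every $\theta\in(0,1)$. By Jensen's inequality, each partial derivative of order $j$ satisfies
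$$
|\partial^jG|\le\int_0^1|\varphi^{(j)}(s+tb)|\,dt\le C_{j,\theta}\,G^{1-\theta}. \tag{4.1}
$$
In particular, $G$ vanishes to infinite order at each of its zeros.

On $\{G>0\}$, a derivative of $\sqrt G$ of order $j\ge1$ is a linear combination of terms. Each term is $G^{1/2-l}$ times a product of $l\le j$ derivatives of $G$. Taking $\theta=1/(4j)$ in (4.1) and using that $G$ is bounded, we find that this derivative is $O(G^{1/4})$. The same bound holds for $\sqrt G$ itself.

Extend all these functions by zero to $\{G=0\}$. At a zero $p_0$ of $G$, each extension is $O(|p-p_0|^2)$, so it is differentiable there with zero differential. By induction on $j$, the extensions are the derivatives of $\sqrt G$ on all of $\mathbb R^2$. ∎

**Lemma 4.4 (Staircase).** *Let $\eta_1,\dots,\eta_J$ be smooth real functions with no common zero on a closed manifold $Y$. Put $\tau_0=0$ and $\tau_i=\sum_{j\le i}\eta_j^2$. For each $M\ge1$, there are smooth functions $\xi_1,\dots,\xi_M$ on $\mathbb R^2$ such that the functions $\chi_{ki}=\xi_k(\tau_{i-1},\eta_i)$ have the following properties.*

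1. *$\sum_i\chi_{ki}^2=1$ for every $k$.*
2. *$\operatorname{supp}\chi_{ki}\subset\operatorname{supp}\eta_i$.*
3. *If $(k,i)\ne(k',i')$ and $k+i=k'+i'$, then $\chi_{ki}$ and $\chi_{k'i'}$ have disjoint supports.*

*Proof.* By compactness, $T=\min_Y\tau_J>0$. Choose standard bumps $\varphi_1,\dots,\varphi_M$ supported on disjoint closed intervals $I_1<\dots<I_M$ in $(0,T)$. Let $\xi_k$ be given by Lemma 4.3. Then
$$
\chi_{ki}^2=\int_{\tau_{i-1}}^{\tau_i}\varphi_k.
$$
Summing over $i$ proves (1). Property (2) follows from $\xi_k(s,0)=0$.

On $\operatorname{supp}\chi_{ki}$ we have $\tau_{i-1}\le\max I_k$ and $\tau_i\ge\min I_k$, because these closed conditions hold wherever $\chi_{ki}\ne0$. In (3) we may assume $k<k'$, so that $i'\le i-1$. A point in both supports would satisfy
$$
\min I_{k'}\le\tau_{i'}\le\tau_{i-1}\le\max I_k,
$$
which contradicts $I_k<I_{k'}$. ∎

## 5 Proofs of the Main Results

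Section 5.1 proves the gluing result. The remaining subsections deduce the statements of Section 3.2 from it.

### 5.1 Key Ingredient

**Proposition 5.1 (Gluing at Additive Cost).** *Let $Y$ be a closed manifold, and let $\eta_1,\dots,\eta_J$ be smooth real functions on $Y$ with no common zero. Let $g_1,\dots,g_M$ be smooth fields of quadratic forms on $Y$. Suppose that for every $k$ and $i$, some smooth map $f_{ki}$ into $\mathbb R^r$ induces $g_k$ on a neighborhood of $\operatorname{supp}\eta_i$. Put*
$$
g=\sum_{k=1}^Mg_k+\sum_{i=1}^Jd\eta_i^2,\qquad N_0=2r(M+J-1).
$$

*(a) The form $g$ is induced by a smooth map $Y\to\mathbb R^{N_0+5J}$.*

*(b) For every $\varrho>0$, it is induced by a smooth map $Y\to\mathbb R^{N_0+10J+1}$ of constant norm $\varrho$.*

*Proof.* Take $\tau_i$, $\xi_k$ and $\chi_{ki}$ from Lemma 4.4. Let $\pi_i=(\tau_{i-1},\eta_i):Y\to\mathbb R^2$, and let $q=\sum_kd\xi_k^2$ on $\mathbb R^2$. None of these objects depends on the parameter $\epsilon>0$ below.

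**The main coordinates.** For $2\le l\le M+J$, define
$$
H_l=\sum_{k+i=l}\chi_{ki}\,\Omega_\epsilon(f_{ki}),\qquad H=(H_l)_l:Y\to\mathbb R^{N_0}.
$$
By Lemma 4.4(2), each summand extends smoothly by zero to $Y$. By Lemma 4.4(3), the summands of one $H_l$ have disjoint supports, so no cross terms occur in $|H|^2$ or $|dH|^2$. Lemmas 4.1 and 4.4(1) then give $|H|^2=M\epsilon^2$ and
$$
|dH|^2=\sum_{k,i}\big(\chi_{ki}^2\,g_k+\epsilon^2d\chi_{ki}^2\big)=\sum_kg_k+\epsilon^2\sum_i\pi_i^*q. \tag{5.1}
$$

**Removing the excess.** Let $K$ be a closed rectangle in the $(s,e)$-plane that contains every $\pi_i(Y)$. Choose $E>0$ with $|e|\le E$ on $K$. Put
$$
b_i=\frac{4^{-i}}{8E^2}\quad(0\le i<J),\qquad b_J=0,
$$
and for $1\le i\le J$ define
$$
h_i=de^2+b_{i-1}\,ds^2-b_i\,(ds+2e\,de)^2.
$$
On $K$ we have $(ds+2e\,de)^2\le2\,ds^2+8E^2de^2$. Hence
$$
h_i\ge\tfrac34\,de^2+\tfrac12b_{i-1}\,ds^2\qquad\text{on }K.
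$$
For all sufficiently small $\epsilon$, every form $h_i-\epsilon^2q$ is therefore positive definite on $K$. By Lemma 4.2, it is induced there by a smooth map $Q_i$ into $\mathbb R^5$. Set $P=(Q_i\circ\pi_i)_{i\le J}:Y\to\mathbb R^{5J}$.

Since $d\tau_i=d\tau_{i-1}+2\eta_i\,d\eta_i$,
$$
\pi_i^*h_i=d\eta_i^2+b_{i-1}\,d\tau_{i-1}^2-b_i\,d\tau_i^2.
$$
When we sum over $i$, the last two terms telescope to zero, because $\tau_0=0$ and $b_J=0$. Thus
$$
|dP|^2=\sum_id\eta_i^2-\epsilon^2\sum_i\pi_i^*q. \tag{5.2}
$$
Adding (5.1) and (5.2) shows that $(H,P)$ induces $g$. This proves (a).

For (b), take $\epsilon$ small enough that also $(M+1)\epsilon^2\le\varrho^2$. The map
$$
\Big(H,\ \Omega_\epsilon(P),\ \sqrt{\varrho^2-(M+1)\epsilon^2}\Big)
$$
induces $g$, has constant norm $\varrho$, and has $N_0+10J+1$ coordinates. ∎

### 5.2 Proofs of Theorems 3.1 and 3.2

Order the frame so that its first $n$ vectors form a basis, and put $\ell_k=a_k^\top u$. Define $\rho>0$ by
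$$
2\rho=\min_B\ \min_{|u|=1}\ \max_{k\in B}|a_k^\top u|, \tag{5.3}
$$
where $B$ ranges over the index sets of all bases contained in the frame.

**Splitting the metric.** Let $\zeta$ be a smooth even function that vanishes on $[-\rho,\rho]$ and equals $1$ for $|t|\ge2\rho$. Choose $\gamma>0$ with $\gamma^2\|\zeta'\|_\infty^2<1-\lambda^2$. By (5.3), the functions
$$
\eta_i=\gamma\,\zeta(\ell_i),\qquad i=1,\dots,n,
$$
have no common zero on $Y=\mathbb{RP}^{n-1}$. For $k\le m$, define
$$
f_k(t)=\int_0^t\sqrt{1-\psi'(s)^2-\mathbb 1_{\{k\le n\}}\,\gamma^2\zeta'(s)^2}\;ds.
$$
The radicand is even, and it is positive because $|\psi'|\le\lambda$. So $f_k$ is smooth and odd. The form $g_k=df_k(\ell_k)^2$ is invariant under $u\mapsto-u$, and hence is defined on $Y$. The Parseval identity gives
$$
|du|^2=\sum_{k\le m}d\ell_k^2=\sum_{k\le m}d\psi(\ell_k)^2+\Big(\sum_{k\le m}g_k+\sum_{i\le n}d\eta_i^2\Big). \tag{5.4}
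$$

The open set $\{\ell_i\ne0\}$ contains $\operatorname{supp}\eta_i$. On this set, the function $f_{ki}=\operatorname{sgn}(\ell_i)f_k(\ell_k)$ is smooth and even, and it induces $g_k$. Therefore Proposition 5.1 applies to the bracket in (5.4), with $M=m$, $J=n$ and $r=1$.

**Projective space.** Append the map of Proposition 5.1(a) to $(\psi(\ell_k))_{k\le m}$. By (5.4), the result is an isometric immersion of $Y$ in dimension
$$
m+2(m+n-1)+5n=3m+7n-2.
$$
Its first $m$ coordinates determine every $|\ell_k|$. If these amplitudes determine $u$ up to sign, the immersion is injective. Since $Y$ is compact, it is then an embedding.

Such a frame exists with $m=2n-1$, by the following argument from [2]. Take $2n-1$ Vandermonde vectors with distinct nodes, and apply the inverse square root of their frame operator. This gives a Parseval frame in which any $n$ vectors are independent. If $|a_k^\top u|=|a_k^\top u'|$ for all $k$, then one of $u-u'$ and $u+u'$ is orthogonal to at least $n$ frame vectors, so it vanishes. For this frame the dimension is $13n-5$. Taking $n=d+1$ proves Theorem 3.2.

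**The rank-1 manifold.** Return to an arbitrary Parseval frame. By hypothesis,
$$
\sum_k\psi(\ell_k)^2=\lambda^2(1+m\mu)<R^2.
$$
This time append the map of Proposition 5.1(b), with $\varrho^2=R^2-\lambda^2(1+m\mu)$. We obtain an even map $\phi$ into $\mathbb R^{3m+12n-1}$ with $|\phi|=R$ and $|d\phi|^2=|du|^2$. Define
$$
\Phi(Z)=|v|\,\phi(u).
$$
This map is smooth and homogeneous. It has norm $R|v|=\|Z\|_c$ and satisfies (3.1). Since $\langle\phi,d\phi\rangle=0$,
$$
|d\Phi|^2=R^2(d|v|)^2+|v|^2|du|^2,
$$
which equals $\|dZ\|_c^2$ by (2.1).

If the amplitudes determine $u$ up to sign, then $\phi$ embeds $Y$ in a sphere. In polar coordinates, $\Phi$ is the product of $\phi$ with a rescaling of $(0,\infty)$, so it is also an embedding. Admissible $\lambda$ and $\mu$ exist for every $c>-1$, and $m=2n-1$ gives dimension $18n-4$. This proves Theorem 3.1. ∎

### 5.3 Proof of Theorem 3.3

Regard $\Phi$ and $\Phi_0$ as even functions of $v$. Both have norm $|v|$, and (3.1) gives $\langle\Phi,(\Phi_0,0)\rangle\ge\lambda|v|^2$. Hence
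$$
|\Phi(v)-(\Phi_0(v),0)|\le\sqrt{2(1-\lambda)}\,|v|. \tag{5.5}
$$
This proves the first assertion. The upper Lipschitz bound holds because $\Phi$ preserves the lengths of curves.

For the lower bound, symmetry and homogeneity let us assume that $|v|=1\ge|v'|$ and that $\operatorname{dist}_{\mathfrak o}(Z,Z')=|v-v'|$. If $|v-v'|\ge\rho$, then (5.5) gives
$$
|\Phi(v)-\Phi(v')|\ge\Big(\alpha-\frac{2\sqrt{2(1-\lambda)}}{\rho}\Big)|v-v'|.
$$

Now let $|v-v'|<\rho$, and put $S=\{k:|a_k^\top v|\ge2\rho\}$. By (5.3), the frame vectors outside $S$ contain no basis. So they are all orthogonal to some unit vector $v_0$. Apply the hypothesis on $\Phi_0$ to $v_0\pm th$, with $t>0$ small. The coordinates outside $S$ agree, and those in $S$ differ by at most $2t|a_k^\top h|$. Thus
$$
\sum_{k\in S}(a_k^\top h)^2\ge\alpha^2|h|^2\qquad\text{for all }h\in\mathbb R^n. \tag{5.6}
$$

Let $w$ lie on the segment from $v$ to $v'$, and let $k\in S$. Since $|a_k|\le1$, the number $a_k^\top w$ has the sign of $a_k^\top v$ and modulus at least $\rho$. As $\lambda\to1$, the constraint $\lambda^2(1+m\mu)<1$ forces $\mu\to0$. Therefore
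$$
\nabla\Phi_k(w)=\lambda\,\frac{(a_k^\top w)a_k+\mu w}{\sqrt{(a_k^\top w)^2+\mu|w|^2}}\ \longrightarrow\ \operatorname{sgn}(a_k^\top v)\,a_k,
$$
uniformly in $v$, $w$ and $k\in S$. Integrating along the segment and using (5.6) gives
$$
|\Phi(v)-\Phi(v')|\ge(\alpha-o(1))\,|v-v'|,
$$
uniformly in $v$ and $v'$. The two cases together prove the theorem. ∎

### 5.4 Proofs of the Corollaries

*Proof of Corollary 3.4.* Injectivity and homogeneity imply that $\mathcal A(Z)\ne0$ on $\mathcal M_1^{\mathbb R}$. By (2.2), every nonzero tangent vector is a difference of two distinct points of $\mathcal M_1^{\mathbb R}\cup\{0\}$. Hence $\mathcal A$ is an injective immersion. It is proper as a map into $\mathbb R^m\setminus\{0\}$, by homogeneity and compactness of the trace-one slice.

The image of $\mathcal A$ is therefore a closed embedded submanifold of $\mathbb R^m\setminus\{0\}$. Let $\Phi$ be the embedding into $\mathbb R^{18n-4}$ from Theorem 3.1, with $c=1$. Then $\Phi\circ\mathcal A^{-1}$ extends from this submanifold to a smooth map $\Psi$.

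Now $F(Z)=\frac12|\Phi(Z)-\Phi(X)|^2$. Its gradient vanishes at $X$, and its Hessian there is $|D\Phi(X)[W]|^2=\|W\|_{\mathfrak o}^2$. So the derivative of $\nabla^{(\mathfrak o)}F$ at $X$ is the identity on $\mathbb T_X$.

The map $U(Z,X)=\mathcal H_1(Z-\nabla^{(\mathfrak o)}F(Z))$ is smooth near the diagonal $Z=X$, and it satisfies $U(X,X)=X$ and $D_ZU(X,X)=0$. Taylor's theorem gives the estimate uniformly on the compact set $\|X\|_F=1$. Since $U$ is jointly homogeneous of degree one, the estimate holds for all $X$. ∎

*Proof of Corollary 3.5.* A generator of $\mathbb Z_p$ multiplies each coordinate $z_k$ by a primitive $p$th root of unity. The $2n$ functions $\operatorname{Re}z_k^p$ and $\operatorname{Im}z_k^p$ are invariant and have no common zero on the sphere. Choose a smooth function $\zeta$, vanishing near $0$, such that the functions
$$
\eta_k=\gamma\,\zeta(\operatorname{Re}z_k^p),\qquad \eta_{n+k}=\gamma\,\zeta(\operatorname{Im}z_k^p)
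$$
still have no common zero. For small $\gamma>0$, the invariant form $g_k=|dz_k|^2-d\eta_k^2-d\eta_{n+k}^2$ comes from a Riemannian metric on a square containing the unit disc. By Lemma 4.2, it is induced on the sphere by a map $Q(z_k)\in\mathbb R^5$.

Where $\operatorname{Re}z_i^p\ne0$, a branch of the $p$th root on each half-plane selects a representative of each orbit smoothly. The same holds where $\operatorname{Im}z_i^p\ne0$. Evaluating $Q(z_k)$ at these representatives gives the local maps required by Proposition 5.1. Part (a), with $r=5$, $M=n$ and $J=2n$, yields an isometric immersion in dimension $10(3n-1)+10n=40n-10$. ∎

## 6 Conclusions

For real signals, the weighted metric of [6] is realized exactly by a smooth function of $O(n)$ intensities with $O(n)$ outputs, whereas every linear realization has quadratic size. The same construction places the least dimension of a smooth isometric embedding of the round $\mathbb{RP}^d$ between Moore's bound $2d$ and $13d+8$.

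Three questions remain. The first is the best constant in this linear bound. The second concerns regularity: our maps use bump functions and very small circles, so they are not analytic, and we obtain no dimension-free bound on their second derivatives. We do not know whether either property is compatible with $O(n)$ coordinates. The third is the complex case for general smooth maps, where Proposition 2.2(b) shows that a positive answer requires sums-of-squares formulas of linear size.

## 7 Appendix

### 7.1 Proof of Proposition 2.2(a)

The proof is an averaging argument of the type used for the Welch bound. Fix a unit vector $z$, write $w_k=w_k(zz^*)$, and put $W_h=zh^*+hz^*$ for $h\in\mathbb C^n$. Direct expansion gives
$$
\|W_h\|_{\mathfrak o}^2=2|h|^2+2|z^*h|^2+4\operatorname{Re}\big[(z^*h)^2\big]
$$
and
$$
(a_k^*W_ha_k)^2=2|z^*a_k|^2|a_k^*h|^2+2\operatorname{Re}\big[(z^*a_k)^2(a_k^*h)^2\big].
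$$
Define the complex symmetric matrices
$$
S=\bar z\bar z^\top,\qquad V=\sum_kw_k(z^*a_k)^2\,\bar a_k\bar a_k^\top.
$$
Apply the hypothesis to $W_h$ and $W_{\imath h}$, and subtract. This gives
$$
4\big|\operatorname{Re}\,h^\top(V-2S)h\big|\le\delta\big(\|W_h\|_{\mathfrak o}^2+\|W_{\imath h}\|_{\mathfrak o}^2\big)\le8\delta|h|^2.
$$
By Takagi's factorization, $V-2S$ has operator norm at most $2\delta$. Hence
$$
|\operatorname{tr}(S^*V)|\ge2(1-\delta),\qquad\|V\|_F\le2(1+\delta\sqrt n).
$$

Let $\Pi$ be the orthogonal projection onto the complex span of the matrices $\bar a_k\bar a_k^\top$. It does not depend on $z$, and $\Pi V=V$. By Cauchy–Schwarz,
$$
\|\Pi S\|_F\ge\frac{1-\delta}{1+\delta\sqrt n}.
$$
The unitary group acts irreducibly on the complex symmetric matrices, a space of dimension $n(n+1)/2$. By Schur's lemma, the average of $\|\Pi S\|_F^2$ over unit vectors $z$ equals $2\operatorname{rank}\Pi/(n(n+1))$. Since $\operatorname{rank}\Pi\le m$, the claim follows. ∎

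### 7.2 Proof of Proposition 2.2(b)

We use the Gauss equation, which also underlies the linear lower bounds for complex projective space in [1].

By scaling, we may assume that the domain of the immersion $\Phi$ contains $uu^*$ for some unit vector $u$. For small $x\in u^\perp$, put $Z(x)=(u+x)(u+x)^*$ and $F=\Phi\circ Z$. The map $F$ into $\mathbb R^N$ and the map $Z$ into the Hermitian matrices with the inner product $\mathfrak o$ induce the same metric $g$.

Let subscripts on $F$ and $Z$ denote derivatives in constant directions. Differentiating $g(p,q)=\langle F_p,F_q\rangle$ twice gives
$$
\langle F_{pq},F_{p'q'}\rangle-\langle F_{pq'},F_{p'q}\rangle
=\tfrac12\big[\partial_p\partial_{q'}g(p',q)+\partial_{p'}\partial_qg(p,q')-\partial_p\partial_qg(p',q')-\partial_{p'}\partial_{q'}g(p,q)\big].
$$
The same identity holds for $Z$, so the left side can be computed from $Z_{pq}=pq^*+qp^*$.

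Take $p^*q=0$, $p'=\imath p$ and $q'=\imath q$. Then $Z_{p'q'}=Z_{pq}$ and $Z_{p'q}=-Z_{pq'}$. All four matrices are traceless and have squared norm $2|p|^2|q|^2$. Consequently, at $x=0$,
$$
\langle F_{pq},F_{p'q'}\rangle-\langle F_{pq'},F_{p'q}\rangle=4|p|^2|q|^2.
$$

Let $p$ and $q$ range over two orthogonal complex subspaces of $u^\perp$, each of complex dimension $\lfloor(n-1)/2\rfloor$. Their real dimensions are at least $n-2$. The last identity writes $|p|^2|q|^2$ as a sum of $2N$ products of real bilinear forms. Each product is a sum of two squares of bilinear forms with complex coefficients. Hence $\sigma(n-2)\le4N$. ∎
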